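\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}

\title{\bfseries The Sharp Separation Threshold for Exact Recovery\\ from Multiview Ordinal Data with Dependent Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the separation needed to recover the number of groups and the partition of $m$ subjects from $T$ rank signatures. The only noise information is a radius $\rho(z)$ that each coordinate exceeds with probability at most $2e^{-z}$. The views may be arbitrarily dependent. For $K$ groups, the random-projection theorem of Chen, Cai, Ma and Yang requires a sup-norm separation of order $TK^2\rho(\log mT)$, and their graph rule requires $4\rho(\log mT)$. We prove that $(2+\eps)\rho(\log\{m\min(K,T)\})$ suffices once every group has at least $C_\eps(1+\log T/\log m)$ members. The estimator is given neither the count, the means, nor the separation. A construction from Ruzsa--Szemer\'edi graphs shows that this bound is optimal, even with known component laws. When the number of views is exponential in the smallest group size, a second, additive term appears. We identify its sharp constant outside one boundary regime. The first threshold is attained in polynomial time for up to $m^{1/3}$ sufficiently large groups.
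\end{abstract}
\noindent\textbf{Keywords:} ordinal ranks; multiview clustering; exact partition recovery; minimax threshold; dependent views; sample compression.

\section{Introduction}

We consider $m$ subjects, each of whom ranks a set of items in $T$ views. Every ranking is summarized by its agreement with a reference, and the task is to recover a latent grouping of the subjects from these scores. Scores from one subject can be strongly dependent. It is therefore useful to know what can be achieved when each score has a calibrated noise radius $\rho$ and nothing is assumed about their joint law.

Chen, Cai, Ma and Yang (2026) formulated this problem. Let $K_0$ be the number of groups and $\Delta_\infty$ the smallest sup-norm distance between their means. The main result of that paper, Theorem 5, sorts the subjects along random simplex directions and cuts at large gaps. Its failure bound is informative only if
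\[
\Delta_\infty>10(T-1)K_0(K_0-1)\,\rho(\log 2mT).
\]
With any choice of directions, its margin condition forces $\Delta_\infty>5\rho(\log 2mT)$. Proposition 8 of the same paper, applied to the coordinates, lowers this to $4\rho(\log 2mT)$. All these bounds require every subject to be close to its mean in every view.

Sharp thresholds are known under stronger noise models. Ndaoud (2022) and Chen and Yang (2021) found them for isotropic Gaussian mixtures, and Chen and Yang (2026) allow unequal sizes and up to $c\log m$ groups. Even, Giraud and Verzelen (2024) treat any number of balanced Gaussian groups up to constants, and Gassiat and Naulet (2026) study the count. Sharp exponents are also available for conditionally independent binary items (Lyu and Gu, 2025) and for locally dependent noise (Huang and Gu, 2025). Euclidean guarantees for general sub-Gaussian noise, such as that of Giraud and Verzelen (2019), involve the largest directional variance. Here that variance can be $T$ times the coordinate variance, while the means differ in a single view. These results are preferable when the views are nearly independent and the signal is spread out, but they do not determine the threshold in the present problem.

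Our main result replaces the conditions above by
\[
\Delta_\infty\geq(2+\eps)\,\rho\bigl(\log\{m(K_0\wedge T)\}\bigr).
\]
It requires only that each group have $C_\eps(1+\log T/\log m)$ members. For polynomially many views this is a constant, so $K_0$ may be proportional to $m$. We then find the minimax threshold. With at most $K$ groups, each of probability at least $\pi$, and the sub-Gaussian radius $\rho(z)=a\sqrt{2z}$, it is
\[
a\sqrt{8\log\{m(K\wedge T)\}}+2a\sqrt{\frac{\log T}{m\pi}}.
\]
The one exception is the regime in which $\log T/(m\pi)$ and $\log(1/\pi)$ are both of order $\log m$. There we obtain only the order of the threshold.

Two difficulties have to be overcome. Coordinatewise tails permit a mixture to have two unrelated decompositions, and we give an example based on a projective plane. Also, a search over many views can exploit the noise of individual subjects. A two-subject comparison resolves the first difficulty, and validation over all orderings of the subjects resolves the second.

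Several ingredients are borrowed. Comparing two candidates on one maximally discriminating feature goes back to Yatracos (1985); see Devroye and Lugosi (2001). Our union bound is a localized form of sample compression (Littlestone and Warmuth, 1986), and it uses the common-ordering coupling of Broder (1997). Generating candidate means and pruning them by a convex program follows Diakonikolas, Kane, Lee and Pittas (2023), who work in Euclidean norm and up to constants. One lower bound uses the graphs of Ruzsa and Szemer\'edi (1978), built from the sets of Behrend (1946).

Section \ref{sec:method} defines the estimators. Section \ref{sec:theory} states the assumptions and results, and Appendix \ref{sec:proofs} proves them. The paper contains no simulations.

\section{Methodology}\label{sec:method}

\subsection{Signatures, noise radius, and the recovery target}

In view $t$, subject $r$ supplies a complete ranking $X_r^t$ of $n_t$ items. Given a reference ranking $a^t$, the signature $R_r\in[0,1]^T$ has coordinates
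\[
R_r^t=1-\frac{3\|a^t-X_r^t\|_2^2}{n_t(n_t^2-1)}.
\]
The latent label is $Y_r\in\{1,\ldots,K_0\}$. Put $C_k=\{r:Y_r=k\}$, $N_k=|C_k|$, $N_{\min}=\min_kN_k$, and
\[
\eta_k=\bbE(R_r\mid Y_r=k),\qquad \xi_r=R_r-\eta_{Y_r},\qquad
\Delta_\infty=\min_{k\ne\ell}\|\eta_k-\eta_\ell\|.
\]
An unmarked norm is the sup norm, and $\Delta_\infty=\infty$ if $K_0=1$. \emph{Joint recovery} means returning the partition $\{C_1,\ldots,C_{K_0}\}$ with all $K_0$ blocks nonempty.

A \emph{radius} is a function $\rho$ on $[0,\infty)$, positive except for $\rho(0)=0$, such that
\[
\sqrt c\,\rho(z)\leq\rho(cz)\leq c\,\rho(z)\qquad(c\geq1).
\]
It is a continuous increasing bijection, with inverse $\psi$. Since $\rho(z)/z$ is nonincreasing and $\rho(z)/\sqrt z$ is nondecreasing,
\begin{equation}\label{eq:rho}
\rho(y+z)\leq\rho(y)+\rho(z)\leq\rho\bigl((\sqrt y+\sqrt z)^2\bigr)\leq\rho(2y+2z).
\end{equation}

The estimators use $\rho$, a tolerance $\eps\in(0,1)$, and a level $x\geq\log m$. Set
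\begin{gather*}
\delta=\lceil30/\eps\rceil^{-2},\qquad q=e^{-\delta x},\qquad u=\rho(\delta x),\qquad
s=\Bigl\lceil\frac8\delta\Bigl(1+\frac{\log T}x\Bigr)\Bigr\rceil,\qquad N_0=\frac{400s}\delta,\\
y_H=x+\log(H\wedge T),\qquad\theta_H=\rho(y_H)+10u\qquad(1\leq H\leq m).
\end{gather*}
The \emph{median} of a set of subjects is the coordinatewise lower median of their signatures. For vectors $\mu,\nu$, let $t(\mu,\nu)$ be the first view that maximizes $|\mu^t-\nu^t|$.

\subsection{The validated partition}\label{sec:validated}

For a list of centers $\mu_1,\ldots,\mu_H$, put $\calT_j=\{t(\mu_j,\mu_i):i\ne j\}$. Thus $|\calT_j|\leq H\wedge T$. With $G(v)=2e^{-\psi(v\vee0)}$, call a vector $R$ \emph{regular for $j$} if
\begin{equation}\label{eq:regular}
\sum_{t\in\calT_j}G\bigl(\theta_H-|R^t-\mu_j^t|\bigr)\leq q^2.
\end{equation}

Consider a partition $B_1,\ldots,B_H$ whose blocks have at least $N_0$ members, and an ordering $\sigma$ of the subjects. The first $s$ members of $B_j$ are its \emph{representatives}, and $\mu_j$ is their median. The remaining subjects are \emph{test subjects}. Write $j(r)$ for the block of $r$. The partition \emph{passes under $\sigma$} if the following conditions hold.
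\begin{enumerate}
\item[(C1)] $\|\mu_i-\mu_j\|>2\theta_H$ whenever $i\ne j$.
\item[(C2)] Every test subject $r\in B_j$ has $|R_r^t-\mu_j^t|\leq\theta_H$ for all $t\in\calT_j$.
\item[(C3)] For each $j$, at most $|B_j|/10$ test subjects of $B_j$ are not regular for $j$.
\item[(C4)] For each $j$ and $t$, at most $|B_j|/10$ test subjects of $B_j$ have $|R_r^t-\mu_j^t|>2u$.
\item[(C5)] For each median $\nu$ of $s$ subjects, at most $N_0/10$ test subjects have $|R_r^t-\mu_{j(r)}^t|>\theta_1$ at $t=t(\nu,\mu_{j(r)})$.
\end{enumerate}
A partition is \emph{validated} if it passes under at least half of the $m!$ orderings. The estimator returns a validated partition, or the one-block partition if none exists.

Condition (C2) examines each subject in at most $H\wedge T$ views, which is the source of the gain in separation. Condition (C3) prevents splitting, (C4) checks the centers, and (C5) detects an omitted group. The search is exhaustive.

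\subsection{A linear-programming estimator}\label{sec:lp}

The second estimator builds a list $\mu_1,\ldots,\mu_H$, starting from $H=0$. A median $\mu$ of $s$ subjects is \emph{eligible} if $\|\mu-\mu_j\|>2\theta_1$ for all $j\leq H$. Subject $r$ is \emph{available} to $\mu$ if $|R_r^t-\mu^t|\leq\theta_1$ at $t=t(\mu,\mu_j)$ for all $j\leq H$. The \emph{value} of $\mu$ is the maximum of $W=\sum_rw_r$, over weights $w_r\in[0,1]$ on the available subjects, subject to
\begin{equation}\label{eq:lp}
\sum_rw_r\mathbf1\{|R_r^t-\mu^t|>\rho(i\delta x)+3u\}\leq q^{i+1}W+s
\qquad(t\leq T,\ i=0,\ldots,1/\delta).
\end{equation}
If some eligible median has value above $Hs$, append one of largest value and repeat. Otherwise stop.

For each $r$, build this list from the other $m-1$ subjects. Assign $r$ to the center $\mu_j$ that is strictly closer to $R_r$ than $\mu_i$ in view $t(\mu_i,\mu_j)$, for every $i\ne j$. Finally, join two subjects when their assigned centers are within $10u$, and return the connected components. A subject without an assigned center forms its own block.

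\section{Theory}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Independent subjects]\label{ass:iid}
The pairs $(R_r,Y_r)$ are iid, and $\pi_{\min}=\min_k\bbP(Y_r=k)>0$.
\end{assumption}

\begin{assumption}[Coordinatewise tails]\label{ass:tail}
For a known radius $\rho$ and all $k$, $t$ and $z\geq0$,
\[
\bbP\{|\xi_r^t|>\rho(z)\mid Y_r=k\}\leq2e^{-z}.
\]
\end{assumption}

The Bernstein condition of Chen et al.\ (2026, Assumption 3 and Theorem 2) implies Assumption \ref{ass:tail} with their radius $\rho(z)=\max_{k,t}\{a_{kt}\sqrt{2z}+b_kz\}$.

\begin{assumption}[Level and separation]\label{ass:sep}
For a sufficiently large absolute constant $C$,
\[
x\geq\max\{\log m,\ C\eps^{-3}\},\qquad
\Delta_\infty\geq(2+\eps)\,\rho\bigl(x+\log(K_0\wedge T)\bigr).
\]
\end{assumption}

Below, $c$ and $C$ are positive absolute constants. In particular, $N_0\leq C\eps^{-4}(1+x^{-1}\log T)$.

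\subsection{Regular signatures and identifiability}

\begin{lemma}[A group is regular for essentially one center]\label{lem:regular}
Suppose Assumption \ref{ass:tail} holds and $x\geq\max\{\log m,C\eps^{-3}\}$. Fix centers $\mu_1,\ldots,\mu_H$ with $H\leq m$, and let $R$ have the law of group $k$.
\begin{enumerate}
\item[(a)] If $\|\mu_j-\eta_k\|\leq u$, then $R$ is regular for $j$ with probability at least $1-q^2$.
\item[(b)] If the centers satisfy (C1), there is an index $j_k$ such that $R$ is regular for some $j\ne j_k$ with probability at most $\sqrt2\,q$.
\end{enumerate}
\end{lemma}

Part (b) does not require any center to be near a true mean. Part (a) uses the inequality $2\log(H\wedge T)\leq y_H$, which has no slack when $H\wedge T=m^{1-o(1)}$ and $x=\log m$. The next example shows that this difficulty belongs to the problem.

\begin{proposition}[Two groupings of one law]\label{prop:plane}
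Let $Q$ be a prime power, $K=Q^2+Q+1$, and $T=K(K-1)$. Some random vector in $\mathbb R^T$ has two labelings into $K$ equally likely groups, each satisfying Assumption \ref{ass:tail} with
\[
\Delta_\infty\geq\Bigl(4-\frac2{Q+1}\Bigr)\rho\bigl(\tfrac12\log K\bigr).
\]
Two independent subjects who share one label share the other with probability $1/(Q+1)$.
\end{proposition}

For $\rho(z)=a\sqrt{2z}$ and $K=m^{1-o(1)}$, this separation is $(2-o(1))\rho(\log mK)$. Just below the separation in Assumption \ref{ass:sep}, even complete knowledge of the mixture law may therefore fail to determine the groups.

\subsection{Group count and joint partition recovery}

\begin{theorem}[Joint recovery under arbitrary dependence]\label{thm:main}
Suppose Assumptions \ref{ass:iid}--\ref{ass:sep} hold. Conditionally on any labels with $N_{\min}\geq N_0$, the true partition is the only validated partition with probability at least $1-e^{-c\eps^2x}$. Unconditionally, joint recovery fails with probability at most
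\[
e^{-c\eps^2x}+K_0\,\eps^{-N_0}e^{-(1-\eps)m\pi_{\min}}.
\]
\end{theorem}

There is no candidate-coverage term and no upper bound on the ratio of group sizes. The proof does not use the range $[0,1]$. It thus also covers any fixed bank of projections, after rescaling them to a common radius.

Theorem \ref{thm:main} asks for slightly larger groups than the earlier result. A preliminary step retains the earlier guarantee for very small groups. Fix $x'>0$ and join subjects whose signatures are within $2\rho(x')$, as in Chen et al.\ (2026, Proposition 8). Call a component \emph{divided} if it contains two sets of $N_0/2$ subjects that are separated by a gap greater than $2\theta_1$ in some view.

\begin{corollary}[One estimator for both conditions]\label{cor:both}
Return the components if none is divided, and the estimator of Section \ref{sec:validated} otherwise. Suppose Assumptions \ref{ass:iid} and \ref{ass:tail} hold and $x\geq\max\{\log m,C\eps^{-3}\}$. Condition on the labels. If either $\Delta_\infty>4\rho(x')$, or Assumption \ref{ass:sep} holds and $N_{\min}\geq N_0$, then the sampled partition is recovered with probability at least $1-2mTe^{-x'}-e^{-c\eps^2x}$.
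\end{corollary}

\begin{theorem}[Recovery in polynomial time]\label{thm:lp}
Suppose Assumptions \ref{ass:iid}--\ref{ass:sep} hold and $K_0^3\leq e^x$. Conditionally on any labels with $N_{\min}\geq20K_0s$, the estimator of Section \ref{sec:lp} achieves joint recovery with probability at least $1-e^{-c\eps^2x}$. It solves $(mT)^{O(\eps^{-2})}$ linear programs, each with at most $m$ variables and $O(m+T\eps^{-2})$ constraints.
\end{theorem}

With $x=\log m$ and $\eps$ fixed, this is a polynomial-time guarantee for up to $m^{1/3}$ groups, at the separation of Theorem \ref{thm:main}.

\subsection{The minimax threshold}

Let $K$, $T$, $\pi$ and $\rho$ depend on $m$. Let $\mathcal P(\Delta)$ contain the ranking models, with any item counts, that satisfy Assumptions \ref{ass:iid} and \ref{ass:tail} and have $K_0\leq K$, $\pi_{\min}\geq\pi$ and $\Delta_\infty\geq\Delta$. Define
\[
S(\Delta)=\sup_{\text{estimators}}\ \inf_{P\in\mathcal P(\Delta)}P(\text{joint recovery}).
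\]
Put $J=K\wedge T$, $M=m\pi$, $h=(\log T)/M$, and
\[
\omega(h)=\max_{0\leq y\leq h}\{\rho(y)+\rho(h-y)\},\qquad
\Delta^*=2\rho(\log mJ)+\omega(h).
\]
For concave $\rho$, the second term is $2\rho(h/2)$.

\begin{theorem}[Sharp separation threshold]\label{thm:sharp}
Let $m\to\infty$, with $3\leq K\leq1/\pi$, $M/\log K\to\infty$, and $\Delta^*\leq1/6$. Suppose that
\begin{equation}\label{eq:window}
\min\{h,\log(1/\pi)\}=o(h+\log m).
\end{equation}
Then, for every fixed $\eps\in(0,1)$,
\[
S\bigl((1+\eps)\Delta^*\bigr)\to1,\qquad S\bigl((1-\eps)\Delta^*\bigr)\to0.
\]
Without \eqref{eq:window}, we still have $S(C\Delta^*)\to1$ and $S(c\Delta^*)\to0$ along every sequence with $h\asymp\log m$.
\end{theorem}

Condition \eqref{eq:window} holds for all $T$ if $\pi=m^{-o(1)}$, and for all admissible $K$ and $\pi$ if $\log T=o(m\pi\log m)$. It fails only if $h\asymp\log(1/\pi)\asymp\log m$ along a subsequence. The bound $\Delta^*\leq1/6$ merely lets the examples fit inside the score range.

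The first term of $\Delta^*$ is needed even when all component laws are known. The second is the cost of finding an informative view among many misleading ones. The lower bounds refer to the class defined by Assumption \ref{ass:tail}. The joint Bernstein condition of Chen et al.\ defines a smaller class. For that class we prove sharpness only when $\rho(z)=a\sqrt{2z}$, $J=m^{o(1)}$ and $h=o(\log m)$; see Appendix \ref{sec:lower}.

\section{Conclusion}

Under coordinatewise noise calibration, an unknown count and unknown means do not raise the first-order separation threshold as long as $\log T=o(m\pi\log m)$. This holds for arbitrary dependence among the views. Beyond that range, the search for informative views adds a second term.

Two questions remain open here. We have not found the sharp constant when \eqref{eq:window} fails. We also do not know whether the threshold is attainable in polynomial time outside the range of Theorem \ref{thm:lp}.

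\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

The lower bound on $x$ ensures that $q\leq2^{-100}$ and $2(1+3x)\leq q^{-1/2}$. Since $u\leq\eps\rho(x)/30$, Assumption \ref{ass:sep} gives
\begin{equation}\label{eq:sep}
\Delta_\infty\geq2\rho(y_{K_0})+30u\geq2\rho(x)+30u.
\end{equation}
By \eqref{eq:rho}, for $z\geq0$ and integers $i\geq0$,
\begin{equation}\label{eq:tail}
\bbP\{|\xi_r^t|>\rho(z)+iu\mid Y_r\}\leq2q^ie^{-z}.
\end{equation}
We use the Chernoff bound for a sum $X$ of independent indicators with mean at most $\lambda$:
\begin{equation}\label{eq:chernoff}
\bbP(X\geq z)\leq(e\lambda/z)^z\qquad(z\geq\lambda).
\end{equation}

Consider $s$ fixed members of group $k$. If their median differs from $\eta_k$ by more than $u$ in a view, at least $s/2$ of them do so. This has probability at most $(4eq)^{s/2}\leq q^{s/4}\leq e^{-2x}T^{-2}$. Hence, with one such set fixed in each group and with medians $\nu_k$,
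\begin{equation}\label{eq:median}
\bbP\Bigl\{\max_k\|\nu_k-\eta_k\|>u\Bigr\}\leq e^{-x}.
\end{equation}

\subsection{Proofs of Lemma \ref{lem:regular} and Proposition \ref{prop:plane}}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
(a) Put $w=(y_H+9\delta x)/2$, so that $\rho(2w)\leq\theta_H-u$ and $2w\leq3x$. Fix $t$ and let $Z=\psi(|R^t-\eta_k^t|)$. If $Z\leq w$, then \eqref{eq:rho} gives
\[
\theta_H-|R^t-\mu_j^t|\geq\rho(2w)-\rho(Z)\geq\rho(w-Z).
\]
In all cases, the summand in \eqref{eq:regular} is therefore at most $2e^{(Z\wedge w)-w}$. Since $\bbP(Z>z)\leq2e^{-z}$, we have $\bbE e^{Z\wedge w}\leq1+2w$. Also $|\calT_j|\leq e^{y_H/2}$. The expected sum is thus at most $2(1+3x)q^{9/2}\leq q^4$. Markov's inequality proves (a).

(b) Regularity for $j$ forces $|R^t-\mu_j^t|<\theta_H$ on $\calT_j$. By (C1), a vector is regular for at most one index. Let $p_j$ be the probability that $R$ is regular for $j$, and let $R'$ be an independent copy of $R$.

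Suppose $R$ is regular for $i$ and $R'$ is regular for $j\ne i$. At $t=t(\mu_i,\mu_j)\in\calT_i\cap\calT_j$,
\[
2\theta_H<\bigl(|R^t-\mu_i^t|+|R'^t-\eta_k^t|\bigr)+\bigl(|R'^t-\mu_j^t|+|R^t-\eta_k^t|\bigr).
\]
One bracket exceeds $\theta_H$. Condition on an $R$ that is regular for $i$. By Assumption \ref{ass:tail} and \eqref{eq:regular}, the first bracket exceeds $\theta_H$ for some $t\in\calT_i$ with probability at most $q^2$. The second bracket is symmetric. Hence $\sum_{i\ne j}p_ip_j\leq2q^2$.

Choose $j_k$ to maximize $p_j$, and put $\beta=\sum_{j\ne j_k}p_j$. For every $i$ we have $\sum_{j\ne i}p_j\geq\beta$. Therefore $\beta^2\leq\sum_{i\ne j}p_ip_j\leq2q^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plane}]
Draw a uniform incident pair $(P,\Lambda)$ of a point and a line in a projective plane of order $Q$. The two labels are $P$ and $\Lambda$. Put $D=Q+1\geq\sqrt K$ and $v=\rho(\log D)$. For each pair of points $k,\ell$, create the view
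\[
v(\phi_k-\phi_\ell),\qquad\phi_k=\mathbf1\{P=k\}+\mathbf1\{k\in\Lambda\}.
\]
Create the dual view for each pair of lines. Given $P=k$ and given $P=\ell$, the displayed view has means $\pm v(2-1/D)$. This and its dual give the separation.

Given either label, every view differs from its mean by at most $v$. It differs by more than $v/D$ with probability at most $2/D$. Since $v/D\leq\rho(\log2)$ and the tail condition is vacuous for $z\leq\log2$, Assumption \ref{ass:tail} holds. The last claim follows because, given one label, the other is uniform on $D$ values.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Condition on labels with $N_{\min}\geq N_0$. For an ordering $\sigma$, let $I_k^*$ be the first $s$ members of $C_k$, let $I^*=\bigcup_kI_k^*$, and let $\nu_k$ be the median of $I_k^*$.

\medskip\noindent\emph{Step 1: the true partition is validated.}
Fix $\sigma$ and condition on the signatures in $I^*$. By \eqref{eq:median}, we may assume $\|\nu_k-\eta_k\|\leq u$ for all $k$. Then (C1) follows from \eqref{eq:sep}. By \eqref{eq:tail}, (C2) fails with probability at most
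\[
m(K_0\wedge T)\cdot2q^9e^{-y_{K_0}}\leq2q^9.
\]

For (C4), count the larger set of test subjects with $|\xi_r^t|>u$. In this count and in that of (C3), each test subject is included independently with probability at most $2q$, by \eqref{eq:tail} and Lemma \ref{lem:regular}(a). Each count exceeds $N_k/10$ with probability at most $(20eq)^{N_k/10}\leq q^{N_0/20}=e^{-20sx}$.

For (C5), fix a set of $s$ subjects and condition on their signatures too. Every other test subject is counted with probability at most $2q^9e^{-x}$. Since $s\leq N_0/20$, the count exceeds $N_0/10$ with probability at most $q^{N_0/20}$.

There are at most $K_0(T+1)+m^s\leq3e^{sx}$ counts in all. The true partition thus fails under $\sigma$ with probability at most $e^{-x}+2q^9+3e^{-19sx}\leq q$. Averaging over $\sigma$ and applying Markov's inequality, it is validated with probability at least $1-2q$.

\medskip\noindent\emph{Step 2: the representatives of a wrong partition.}
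Let $\Pi$ be a wrong partition whose blocks have at least $N_0$ members. A \emph{matching} pairs some blocks with some groups, one to one. It \emph{misplaces} a subject unless that subject's block is paired with its group. For each $\Pi$, fix an optimal matching, meaning one that misplaces the fewest subjects. Let $E$ be the misplaced set, and call $d=|E|\geq1$ the \emph{distance} of $\Pi$.

Let $I_j$ be the representatives of $B_j$ under $\sigma$, and put $I=\bigcup_jI_j$. Call $\sigma$ \emph{fair} for $\Pi$ if
\begin{equation}\label{eq:fair}
|I\cap E|+|I^*\cap E|\leq8sd/N_0.
\end{equation}
Under a uniform ordering, the left side has mean at most $2sd/N_0$. At least three quarters of the orderings are therefore fair.

Fix $\sigma$ and $d$. Let $\mathcal I_d$ be the collection of families $\{I_j\}$ that arise from partitions at distance $d$ for which $\sigma$ is fair. It does not depend on the signatures. We claim that
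\begin{equation}\label{eq:count}
|\mathcal I_d|\leq q^{-d/8}.
\end{equation}

Encode $\{I_k^*\}$ by giving tag $k$ to the members of $I_k^*$ and tag $0$ to all other subjects. Encode $\{I_j\}$ likewise, using tag $k$ for a block paired with $C_k$ and new tags for unpaired blocks. At most $m+1$ tags are needed. If $B_j$ is paired with $C_k$, then $I_j\cap C_k$ and $I_k^*\cap B_j$ are both initial segments of $B_j\cap C_k$. Hence
\[
|I_j\mathbin\triangle I_k^*|\leq2\max\{|I_j\cap E|,\,|I_k^*\cap E|\}.
\]
The representatives of unpaired blocks and groups lie in $E$. By \eqref{eq:fair}, the two encodings differ in at most $16sd/N_0$ subjects. Each change can be specified in at most $m(m+1)\leq e^{3x}$ ways. Thus $|\mathcal I_d|\leq e^{48sdx/N_0}$, which proves \eqref{eq:count}.

\medskip\noindent\emph{Step 3: a fixed family rarely passes.}
Fix $\sigma$, $d$, and a family in $\mathcal I_d$. Condition on the signatures in $I\cup I^*$, and call all other subjects \emph{free}. The centers $\mu_1,\ldots,\mu_H$ are now fixed. Assume that they satisfy (C1) and that $\|\nu_k-\eta_k\|\leq u$ for all $k$. We show that, with conditional probability at least $1-q^{d/4}$, no partition passes under $\sigma$ among those at distance $d$ that have these representatives and for which $\sigma$ is fair.

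Call $\mu_j$ \emph{accurate} for group $k$ if $\|\mu_j-\eta_k\|\leq3u$. By (C1) and \eqref{eq:sep}, accuracy defines a matching. A group with an accurate center is \emph{covered}. Let $U$ be the total size of the uncovered groups. It is fixed by the conditioning.

A free subject $r$ in a covered group, with accurate center $\mu_j$, is \emph{exceptional} if $|\xi_r^t|>\rho(y_H)+7u$ for some $t\in\calT_j$. This has probability at most $2q^7e^{-x}$.

For an uncovered group $k$, take $j_k$ from Lemma \ref{lem:regular}(b). A free subject $r\in C_k$ is \emph{exceptional} if any of the following holds:
\begin{itemize}
\item $R_r$ is regular for some $j\ne j_k$;
\item $|\xi_r^t|>u$ at $t=t(\eta_k,\mu_{j_k})$ or at $t=t(\nu_k,\mu_{j_k})$;
\item $|\xi_r^t|>\rho(x)+u$ at $t=t(\nu_k,\mu_i)$ for some $i\leq H$.
\end{itemize}
This has probability at most $\sqrt2q+4q+2q\leq8q$. The number $X$ of exceptional subjects is thus a sum of independent indicators with mean at most $8qU+2q^7$. Applying \eqref{eq:chernoff} with $z=(d\vee U)/2$ gives
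\begin{equation}\label{eq:exceptional}
\bbP\{X\geq(d\vee U)/2\}\leq(20eq)^{z}\leq q^{d/4}.
\end{equation}

Suppose that one of the partitions under consideration passes. Let $E'$ be the set misplaced by the accuracy matching, and let $d'=|E'|$. Then $d'\geq d\vee U$. By \eqref{eq:exceptional}, it suffices to prove $X\geq d'/2$.

First we bound the number $V$ of subjects in $E'$ that are not free. At most $8sd/N_0$ of them lie in $E$. Each of the others lies in $B_j\cap C_k$ for a pair of the optimal matching that is not an accuracy pair. Such a group $C_k$ is contained in $E\cup E'$, so there are at most $2d'/N_0$ such pairs. Each contributes at most $2s$ subjects. Hence
\[
V\leq12sd'/N_0\leq d'/10.
\]

Next let $r\in E'$ be free and in a covered group, with accurate center $\mu_j$. It lies in a block $B_i$ with $i\ne j$. At $t=t(\mu_i,\mu_j)$, conditions (C1) and (C2) give $|\xi_r^t|>\theta_H-3u$. So $r$ is exceptional.

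Finally let $r\in C_k\cap B_i$ be free and not exceptional, with $k$ uncovered. One of four cases occurs.
\begin{enumerate}
\item[(i)] The center $\mu_i$ is accurate for another group. At $t=t(\nu_k,\mu_i)$, \eqref{eq:sep} gives
\[
|R_r^t-\mu_i^t|\geq(\Delta_\infty-4u)-(\rho(x)+2u)>\theta_1.
\]
So $r$ is counted in (C5) for $\nu_k$.
\item[(ii)] We have $i=j_k$ and $\|\eta_k-\mu_i\|>\theta_1+3u$. At $t=t(\nu_k,\mu_i)$ we have $|\nu_k^t-\mu_i^t|>\theta_1+2u$ and $|R_r^t-\nu_k^t|\leq2u$. Again $r$ is counted in (C5) for $\nu_k$.
\item[(iii)] The center $\mu_i$ is accurate for no group, $i=j_k$, and $\|\eta_k-\mu_i\|\leq\theta_1+3u$. By \eqref{eq:sep}, at most one group $k$ satisfies this inequality for a given $i$. Since $\|\eta_k-\mu_i\|>3u$, subject $r$ is counted in (C4) for $B_i$ and the view $t(\eta_k,\mu_i)$.
\item[(iv)] The center $\mu_i$ is accurate for no group and $i\ne j_k$. Then $R_r$ is not regular for $i$, so $r$ is counted in (C3).
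\end{enumerate}
There are at most $U/N_0$ uncovered groups, so (i) and (ii) together contain at most $U/10\leq d'/10$ subjects. Blocks without an accurate center are contained in $E'$, so (iii) and (iv) contain at most $d'/10$ subjects each. Altogether $d'\leq V+X+3d'/10$. This gives $X\geq d'/2$, as required.

\medskip\noindent\emph{Step 4: summation.}
Let $\mathcal B_\sigma$ be the event that some wrong partition for which $\sigma$ is fair passes under $\sigma$. By \eqref{eq:median}, \eqref{eq:count} and Step 3,
\[
\bbP(\mathcal B_\sigma)\leq e^{-x}+\sum_{d\geq1}q^{-d/8}q^{d/4}\leq3q^{1/8}.
\]
If a wrong partition is validated, then $\mathcal B_\sigma$ occurs for at least one quarter of the orderings. By Markov's inequality this has probability at most $12q^{1/8}$. With Step 1, the conditional failure probability is at most $14q^{1/8}\leq q^{1/16}\leq e^{-c\eps^2x}$.

The unconditional bound follows from
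$\bbP(N_k<N_0)\leq\eps^{-N_0}\bbE\eps^{N_k}\leq\eps^{-N_0}e^{-(1-\eps)m\pi_{\min}}$. \qed

\subsection{Proof of Corollary \ref{cor:both}}

Except with probability $2mTe^{-x'}$, all $\|\xi_r\|$ are at most $\rho(x')$. The components are then unions of groups, and they equal the groups if $\Delta_\infty>4\rho(x')$.

By \eqref{eq:tail} and \eqref{eq:chernoff}, except with probability $q$, every view has fewer than $N_0/2$ subjects with $|\xi_r^t|>\theta_1$. A single group is then not divided. This settles the first case.

In the second case, the counts in Step 1 show that, except with probability $q$, every group has at least $N_0/2$ members with $|\xi_r^t|\leq u$ in each view. Since $\Delta_\infty-2u>2\theta_1$, any component containing two groups is divided. Either the components are correct and are returned, or Theorem \ref{thm:main} applies. \qed

\subsection{Proof of Theorem \ref{thm:lp}}

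Write $K=K_0$ and $J=K\wedge T$. By \eqref{eq:median}, except with probability $2e^{-x}$, each group contains two disjoint sets of $s$ subjects whose medians are within $u$ of its mean. We also require, for all $k$, $t$ and $i\leq1/\delta$,
\begin{equation}\label{eq:levels}
\#\{r\in C_k:|\xi_r^t|>\rho(i\delta x)+2u\}\leq q^{i+1}N_k/2+s.
\end{equation}
The left side has mean at most $2q^{i+2}N_k$, so each inequality fails with probability at most $(4eq)^s\leq e^{-4x}T^{-4}$. All of them hold except with probability $e^{-x}$. At $i=1/\delta$, they say that at most $s$ members of a group have $|\xi_r^t|>\rho(x)+2u$ in any one view.

On this event, we show that every run with one subject omitted returns $K$ centers, one within $5u$ of each mean. Suppose inductively that the current centers are within $5u$ of distinct means, and call those groups covered. Let $\mu$ be eligible. A member of a covered group with center $\mu_j$ is available to $\mu$ only if its noise at $t(\mu,\mu_j)$ exceeds $\theta_1-5u$. Covered groups therefore supply weight at most $Hs$. In particular, the procedure stops when $H=K$.

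Suppose $H<K$, and let $N$ be the size of the largest uncovered group. That group has a median within $u$ of its mean that does not use the omitted subject. This median is eligible by \eqref{eq:sep}. At least $N-Ks\geq N/2$ members of the group are available to it, and unit weights on them satisfy \eqref{eq:lp} by \eqref{eq:levels}. So the procedure appends a center $\mu$ of value $W\geq N/2\geq10Ks$.

We bound the weight that $\mu$ receives from uncovered groups $\ell$ with $\|\eta_\ell-\mu\|\geq\Delta_\infty/2$. Let $i,i'$ be the least integers with $i\delta x\geq\log J$ and $i'\delta x\geq\log K$. Since $3\log K\leq x$, \eqref{eq:rho} gives $\rho(\log J)+\rho(\log K)\leq\rho(y_K)$. Hence
\[
\{\rho(i\delta x)+3u\}+\{\rho(i'\delta x)+2u\}\leq\rho(y_K)+7u<\Delta_\infty/2.
\]
At $t=t(\eta_\ell,\mu)$, every member of $C_\ell$ is thus counted either in \eqref{eq:lp} at level $i$ or in \eqref{eq:levels} at level $i'$. At most $J$ views are involved. The total weight of these groups is at most
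\[
J(q^{i+1}W+s)+K(q^{i'+1}N/2+s)\leq2qW+2Ks.
\]

At most one uncovered group remains. If its mean is farther than $5u$ from $\mu$, the same argument with $i=i'=0$ bounds its weight by $2qW+2s$. So unless $\mu$ is within $5u$ of an uncovered mean, we obtain $W\leq4qW+5Ks$, which is false. This completes the induction.

The list used for subject $r$ is independent of $R_r$. Suppose it is accurate in the sense just proved, and let $\mu_j$ be the center of the group of $r$. The centers are at least $2\rho(y_K)+20u$ apart. Thus $r$ is assigned to $\mu_j$ unless $|\xi_r^t|>\rho(y_K)+4u$ for some $t\in\calT_j$. The probability that this happens for any $r$ is at most $2q^4$. The last linking step is then correct.

Finally, there are $m$ runs, each with at most $m+1$ rounds, and each round examines at most $m^s=(mT)^{O(\eps^{-2})}$ medians. \qed

\subsection{Proof of Theorem \ref{thm:sharp}: upper bounds}

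Under \eqref{eq:window}, it suffices by a subsequence argument to treat two cases:
\[
\text{(A)}\quad h=o(\log m);\qquad\qquad
\text{(B)}\quad\log m=O(h)\ \text{ and }\ \log(1/\pi)=o(h).
\]
Since $M/\log K\to\infty$, we have $N_{\min}\geq M/2$ with probability tending to one.

In case (A), take $x=\log m$. Then $N_0=o(M)$, and Theorem \ref{thm:main} applies. If instead $h\asymp\log m$, take $\eps=1/2$ and $x=\max\{\log m,C'h\}$, with $C'$ a large absolute constant. Then $N_0\leq M/2$ eventually, and \eqref{eq:rho} gives $\rho(x+\log J)\leq C\Delta^*$. This proves $S(C\Delta^*)\to1$.

In case (B), it suffices to treat the separation $\Delta=(1+8\eps)\Delta^*$. Divide the subjects into $F=\lceil16/\eps\rceil$ nearly equal folds. With probability tending to one, for every pair of folds, each group has at least $M/F$ members inside the pair and at least $(1-3/F)M$ outside it. Condition on such labels and fix a pair of folds.

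Put $M'=\lceil(1-4/F)M\rceil$. For each ordered pair $A,A'$ of disjoint sets of $M'$ outside subjects, retain one view that maximizes
\[
\min_{r\in A}R_r^t-\max_{r\in A'}R_r^t.
\]
The number $T'$ of retained views satisfies $\log T'\leq2\log\binom m{M'}=o(Mh)$.

Fix groups $k,\ell$ and the view $t(\eta_k,\eta_\ell)$. Consider $\lceil(1-3/F)M\rceil$ outside members of either group. More than $M/(2F)$ of them have noise above $\rho(\eps^2h)$ with probability at most
\[
2^{M+1}(2e^{-\eps^2h})^{M/(2F)}\leq e^{-M}.
\]
We have $K^2e^{-M}\to0$ and $\rho(\eps^2h)\leq\eps\rho(h)$. So, with probability tending to one, every pair of groups contains sets $A,A'$, one in each group, whose maximized gap is at least $\Delta-2\eps\rho(h)$.

Next put $Z_A^t=\min_{r\in A}\psi(|\xi_r^t|)$ and $z=(1+\eps)h$. If $Z_A^t+Z_{A'}^t>z$, then $Z_A^t\geq i$ and $Z_{A'}^t\geq z-i-1$ for some integer $i\in[0,z]$. The probability that this occurs for any $A,A',t$ is at most
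\[
T\binom m{M'}^2(z+1)(4e^{1-z})^{M'}
\leq\exp\bigl[Mh\{1-(1-\eps/4)(1+\eps)+o(1)\}\bigr]\to0.
\]
Otherwise $\rho(Z_A^t)+\rho(Z_{A'}^t)\leq\omega(z)\leq(1+\eps)\omega(h)$ for all $A,A',t$. Apply this to the least noisy members of $A$ and $A'$ in their retained view. On the retained views, the group means are then separated by at least
\[
\Delta-(1+3\eps)\omega(h)\geq(2+\eps)\rho(\log mJ+\eps^2h).
\]

Given the labels, the retained views are independent of the inside subjects. Apply Theorem \ref{thm:main} to those subjects and views, with $x=\log m+\eps^2h$. The required group size is $O(1+x^{-1}\log T')=o(M)$, so the pair of folds is partitioned exactly with probability tending to one. There are boundedly many pairs of folds, and any two subjects lie in one of them. This determines the whole partition. \qed

\subsection{Proof of Theorem \ref{thm:sharp}: lower bounds}\label{sec:lower}

We describe signature laws up to a common shift, and first explain how to realize them by rankings. Take $n_t=2B$ and the identity reference. Exchanging the ranks of items $b$ and $B+b$ for $b\leq i$ gives the score $1-i\lambda_B$, where $\lambda_B=3B/(4B^2-1)$; compare Chen et al.\ (2026, Proposition 3). These scores form a lattice of length at least $3/4$, and any joint law on it is attainable.

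The values below are integer combinations of $d/2$, $v_1$ and $v_2$, and they span at most $4\Delta^*\leq2/3$. Choose $B$ with $B\Delta^*\to\infty$, and round these three numbers down to multiples of $\lambda_B$. This changes the separation by $o(\Delta^*)$ and does not affect the arguments. We also use $\psi(\gamma\rho(z))\leq\gamma z$ for $0\leq\gamma\leq1$.

\medskip\noindent\emph{The first term.}
Put $L=\max\{1,\lfloor J/\log^2m\rfloor\}$. By Behrend (1946), there is a set $A\subseteq\{0,\ldots,\lceil L/2\rceil-1\}$ with no nontrivial three-term arithmetic progression and with $|A|\geq Le^{-C\sqrt{\log L}}$. It has no such progression modulo $L$ either. Since $J\leq m$, we have $\log|A|=\log J-o(\log m)$.

Form a bipartite graph on two copies of $\mathbb Z_L$ by joining $i$ to $j$ when $j-i\in A$. It is $|A|$-regular. Its edges are partitioned into the $L$ matchings
\[
\mathcal M_z=\{(z+a,\ z+2a):a\in A\},\qquad z\in\mathbb Z_L.
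\]
Each matching is induced. Indeed, an edge from $z+a$ to $z+2a'$ requires $2a'-a\in A$, which forces $a=a'$.

The $2L\leq K$ vertices are the groups, with equal probabilities. Put $d=(1-\eps/2)\rho(\log mJ)$, and define the means as follows.
\begin{itemize}
\item For each $z$, one view equals $d$ on the left endpoints of $\mathcal M_z$, equals $-d$ on its right endpoints, and is zero elsewhere.
\item If $L>1$, each vertex $v$ has a view equal to $d\min\{\operatorname{dist}(\cdot,v),2\}$, where dist is graph distance.
\end{itemize}
For large $m$ this uses at most $T$ views. The remaining views are constant. Any two means are $2d$ apart. Adjacent means differ by $2d$ in the view of their matching and by at most $d$ in every other view.

Let $p=(\log m)/m$. A member of group $k$ has signature $\eta_k$ with probability $1-p$. Otherwise it chooses a uniform neighbor $\ell$ and a fair sign, and has signature $\eta_k\pm(\eta_\ell-\eta_k)/2$. In a given view, its noise is at most $d$ in absolute value. The noise is nonzero with probability at most $p$, and it exceeds $d/2$ with probability at most $p/|A|$. Since $\rho(\log mJ)\leq2\rho(\log m)$, for large $m$ we have
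\[
p\leq e^{-\psi(d/2)},\qquad p/|A|\leq e^{-\psi(d)}.
\]
Hence Assumption \ref{ass:tail} holds.

A subject with the plus sign sits at the midpoint of an edge. Reveal the edge of each such subject, and reveal the labels of all other subjects. By regularity, the unrevealed labels are independent and uniform on the two endpoints. Their number is $\operatorname{Bin}(m,p/2)$, which diverges. With probability tending to one, every group has a revealed member, so different label choices give different partitions. The success probability of any estimator therefore tends to zero.

This proves $S(\Delta)\to0$ for $\Delta=(2-2\eps)\rho(\log mJ)$, without using \eqref{eq:window}, and with room to spare in $\eps$. In case (A), $\omega(h)=o(\rho(\log m))$, so the lower bound follows. When $h\asymp\log m$, it gives $S(c\Delta^*)\to0$ for a constant $c$ depending on the implied constants in $h\asymp\log m$.

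If $J=m^{o(1)}$, we may take $L=1$. Only one view is then random, and its noise is $\pm d$ with probability $p/2$ each. For $\rho(z)=a\sqrt{2z}$ and a standard normal $Z$, eventually $p\leq\bbP(|aZ|\geq d)$. Thus $pd^{2j}\leq\bbE(aZ)^{2j}$ for all $j\geq1$, and the moment generating function is dominated by that of $aZ$. This example satisfies the joint Bernstein condition with $b_k=0$, as claimed after Theorem \ref{thm:sharp}.

\medskip\noindent\emph{Both terms, in case (B).}
Choose $h_1+h_2=h$ attaining $\omega(h)$, and put
\[
d=(1-\eps/2)\rho(\log M),\qquad v_i=(1-\eps/2)\rho(h_i),\qquad D=2d+v_1+v_2.
\]
Since $\log(mJ)-\log M\leq2\log(1/\pi)=o(h)$, we have $D=(1-\eps/2-o(1))\Delta^*$. Also $\psi(D)=O(h)$.

Groups $1$ and $2$ have probability $\pi$ each, and signs $\varsigma_1=1$ and $\varsigma_2=-1$. Group $3$ has the remaining probability and equals $2D$ in every view. Set
\[
p=\frac{\log M}M,\qquad p_i=\tfrac13e^{-\psi(v_i)}\quad(i=1,2),\qquad p_3=e^{-\psi(D)}.
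\]
Let $\zeta$ be zero with probability $1-p_3$, and otherwise uniform on the eight values $\pm d\pm v_1$ and $\pm d\pm v_2$, counted with multiplicity.

A member of group $i\leq2$ is \emph{ambiguous} with probability $p$, \emph{reflected} with probability $p$, and \emph{ordinary} otherwise. Given its group and type, its values in the \emph{decoy views} are iid, with the following laws.
\begin{itemize}
\item An ambiguous subject has the law of $\zeta$.
\item A reflected subject has the law of $2\varsigma_id-\zeta$.
\item An ordinary subject equals $\varsigma_id\pm v_i$ with probability $p_i$ each, and equals $\varsigma_id$ otherwise.
\end{itemize}
The mean in a decoy view is $\varsigma_id$. Nonzero noise falls into three classes, with magnitudes at most $v_i$, $d$ and $D$. For large $m$, the class with bound $v$ has probability at most $\frac23e^{-\psi(v)}$. So Assumption \ref{ass:tail} holds.

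In model $P_t$, view $t$ is \emph{planted}: every member of group $i\leq2$ equals $\varsigma_i(d+v_i)$ there. All other views are decoys. Each $P_t$ belongs to $\mathcal P((1-\eps)\Delta^*)$ for large $m$. Let $P_0$ be the auxiliary model in which all views are decoys.

Condition on the groups and types. With probability tending to one, $N_1$ and $N_2$ are $(1+o(1))M$, and the number $N'$ of ambiguous or reflected subjects is $O(\log M)$. A decoy view reproduces the planted values for all subjects with probability $\beta\geq p_1^{N_1}p_2^{N_2}(p_3/8)^{N'}$. Therefore
\[
\log(1/\beta)\leq(1+o(1))M\{(1-\eps/2)h+2\log3\}+O(h\log M)\leq(1-\eps/4)\log T.
\]
Under $P_0$, the conditional likelihood ratio of $T^{-1}\sum_tP_t$ has the law of $\operatorname{Bin}(T,\beta)/(T\beta)$. Its variance is at most $1/(T\beta)\to0$. The joint laws of labels and data under $T^{-1}\sum_tP_t$ and $P_0$ thus have total variation distance tending to zero.

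Under $P_0$, reveal all labels except those of the ambiguous subjects. These are independent fair choices between groups $1$ and $2$, independent of the data. Their number is $\operatorname{Bin}(m,2\pi p)$, which diverges, and both groups have revealed members with probability tending to one. Every estimator therefore has vanishing success probability under $P_0$, and hence under at least one $P_t$. \qed

\medskip
\noindent\textbf{Note on constants.} In the last sentence of Theorem \ref{thm:sharp}, the constant $c$ depends on the upper bound for $h/\log m$, as the proof shows. All other constants $c$ and $C$ are absolute.

\end{document}
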